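\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title[Generalized Hessians and powers of the solution map]{Generalized Hessians of optimal value functions and Cartesian powers of the solution map: a sharp threshold at half the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the optimal value function of a program with $n$ parameters and $C^2$ data, whose feasible set is locally bounded and is either unperturbed or satisfies the linear independence constraint qualification at the solutions. Zemkoho estimated its generalized Hessian through the coderivative of the set-valued solution map $S$, under a qualification condition. We show that this condition fails wherever the value function is not differentiable, and we ask what can be obtained without it. The estimate always survives up to a half-space. Further information is carried by the powers $S^k=S\times\dots\times S$. For $k=\lceil n/2\rceil$, the coderivative of $S^k$ bounds the singular part of the generalized Hessian up to sign, and it repairs the whole estimate when $S$ consists of Lipschitz branches. No smaller $k$ will do. For $k<n/2$, we construct two $C^\infty$ problems with nondegenerate minimizers that have the same Taylor series and the same coderivatives of $S,\dots,S^k$ at the reference parameter. The singular part is a $2k$-dimensional subspace for one of them and all of $\R^n$ for the other.
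\end{abstract}
\maketitle

\section{Introduction}

\subsection{Purpose of the work}
Let $f:\R^{n+m}\to\R$ and $g:\R^{n+m}\to\R^p$ be twice continuously differentiable. We study the optimal value function
\begin{equation}\label{value}
\varphi(x):=\min_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\mid g(x,y)\le 0\},
\end{equation}
and write $S(x)$ for the set of minimizers. The generalized Hessian of $\varphi$ at $\bar x$ for $\ux\in\bar\partial\varphi(\bar x)$ is
\[
\partial^2\varphi(\bar x|\ux)(w):=D^*(\bar\partial\varphi)(\bar x|\ux)(w),\qquad w\in\R^n,
\]
where $\bar\partial$ is the Clarke subdifferential and $D^*$ is the Mordukhovich coderivative. We call its value at $w=0$ the \emph{singular part}. It contains every direction in which another value is unbounded.

When $S$ is single-valued and smooth, the Hessian of $\varphi$ is given by Fiacco's formulas \cite{Fiacco}. Zemkoho \cite{Z} extended them to upper estimates of $\partial^2\varphi$, built from the coderivatives of $S$ and of the Lagrange multiplier mapping $\Lambda$. For nonconvex problems with several solutions, he represents $\bar\partial\varphi$ through $n+1$ copies of $S$ by Carath\'eodory's theorem, and then separates the copies by a product rule, which requires a qualification condition. Our aim is to find out how far this approach can be taken.

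For a minimum of finitely many smooth functions with affinely independent active gradients, exact expressions follow from \cite{EH,MR}. Without independence, it is known that derivatives of the data at the reference point may not determine second order objects of this kind. See \cite[Example 1]{GO} for normal cone mappings, \cite{GM} for tilt stability, and \cite{KK} for strong Lipschitz stability. These results do not limit the approach of \cite{Z}, because $D^*S$ also records the behavior of the problem at nearby points. We know of no earlier lower bound for estimates that may use $D^*S$.

\subsection{Overview of the main results and plan of the paper}
We fix $\bar x$ and work throughout under the following assumption, which covers the settings of \cite[Theorems 5.3 and 5.4]{Z}.
\begin{itemize}
\item[(A)] $K(\bar x)\neq\emptyset$, and $K$ is locally bounded at $\bar x$. Either $g$ does not depend on $x$, or the linear independence constraint qualification (LICQ) holds at $(\bar x,y)$ for all $y\in S(\bar x)$.
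\end{itemize}
In the first case let $\gamma:=\nabla_xf$. In the second, let $\gamma$ be a $C^1$ map that agrees on $\gph S$, near $\bar x$, with the $x$-gradient of the Lagrangian $L$ at the unique multiplier; see Proposition \ref{first}. For $y\in S(\bar x)$, put
\[
\mathcal H_y(w):=\nabla_x\gamma(\bar x,y)^\top w+D^*S(\bar x|y)\big(\nabla_y\gamma(\bar x,y)^\top w\big).
\]
Given $\ux\in\bar\partial\varphi(\bar x)$, let $\Gamma$ consist of all pairs $(a,\by)$, with $a$ in the unit simplex of $\R^{n+1}$ and $\by=(y^1,\dots,y^{n+1})\in S(\bar x)^{n+1}$, such that $\sum_sa_s\gamma(\bar x,y^s)=\ux$. The estimate in \cite{Z} takes the form
\begin{equation}\label{Zest}
\partial^2\varphi(\bar x|\ux)(w)\subseteq E(w):=\bigcup_{(a,\by)\in\Gamma}\ \sum_{s=1}^{n+1}\mathcal H_{y^s}(a_sw).
\end{equation}
It is derived there under the requirement that, for all $(a,\by)\in\Gamma$,
\begin{equation}\label{QC}
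\Big[\textstyle\sum_sz^s=0,\ \ z^s\in D^*S(\bar x|y^s)(0)\Big]\Longrightarrow z^1=\dots=z^{n+1}=0.
\end{equation}

In Section \ref{sec3}, we observe that \eqref{QC} fails for every $\ux$ whenever $\varphi$ is not differentiable at $\bar x$. An estimate at a kink must therefore do without it. In Section \ref{sec4}, we first prove that (A) alone gives
\begin{equation}\label{half}
\partial^2\varphi(\bar x|\ux)(w)\subseteq E(w)+\{z\mid\langle z,w\rangle\le0\}.
\end{equation}
This says nothing about the singular part. To go further, we follow $k$ solutions at a common parameter value. Define $S^k(x):=S(x)\times\dots\times S(x)$, with $k$ factors, and
\[
\mathcal N_k:=\bigcup_{\by\in S^k(\bar x)}D^*S^k(\bar x|\by)(0),\qquad
\pm\mathcal N_k:=\mathcal N_k\cup(-\mathcal N_k),\qquad V_k:=\spn\mathcal N_k.
\]
Carath\'eodory's theorem suggests that $k=n+1$ is needed. We show that half as many copies suffice. Under (A) alone,
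\begin{equation}\label{sing}
\partial^2\varphi(\bar x|\ux)(0)\subseteq\pm\mathcal N_{\lceil n/2\rceil}.
\end{equation}
For general $w$, we also assume that $S$ has Lipschitz branches:
\begin{itemize}
\item[(L)] For each $\bar y\in S(\bar x)$, there are a neighborhood $O$ of $(\bar x,\bar y)$ and $\kappa>0$ such that $|y-y'|\le\kappa|x-x'|$ for all $(x,y),(x',y')\in O\cap\gph S$.
\end{itemize}
By \cite{Rob80}, this holds if the LICQ and the strong second order sufficient condition hold at every point of $S(\bar x)$. Under (A) and (L), we obtain
\begin{equation}\label{full}
\partial^2\varphi(\bar x|\ux)(w)\subseteq E(w)+\big(\pm\mathcal N_{\lceil n/2\rceil}\big)\qquad\text{for all }w\in\R^n.
\end{equation}

Section \ref{sec5} contains the matching lower bound. For $1\le k<n/2$, we construct two $C^\infty$ problems that satisfy (A) and (L), with one variable and nondegenerate minimizers. At $\bar x$ they have the same Taylor series, the same $D^*\Lambda$, and the same $D^*S^j$ for all $j\le k$. For all $w$ in a subspace of dimension $n-2k$, the first problem gives equality in \eqref{Zest} and the second gives equality in \eqref{half}. Consequently, under (A) and (L), the estimate
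\begin{equation}\label{spanest}
\partial^2\varphi(\bar x|\ux)(w)\subseteq E(w)+V_k
\end{equation}
is valid for all smooth data exactly when $k\ge\lceil n/2\rceil$. We also show that it is valid for all polynomial data, under the same assumptions, exactly when $k\ge\lfloor n/2\rfloor$.

The factor $1/2$ has the same origin as in Radon's theorem. The upper bounds use the counting argument behind the Shapley--Folkman lemma \cite{Starr}, and the example uses a neighborly polytope \cite{Gale}. The tools are collected in Section \ref{sec2}, and open questions are stated in Section \ref{sec6}.

\section{Notation and tools from variational analysis}\label{sec2}
We write $|\cdot|$ for the Euclidean norm. For a locally closed set $C$ and $x\in C$, the regular normal cone $\widehat N_C(x)$ consists of all $z$ with $\langle z,x'-x\rangle\le o(|x'-x|)$ for $x'\in C$. The limiting normal cone $N_C(x)$ consists of all limits of regular normals at points of $C$ tending to $x$. The mapping $N_C$ has closed graph. By definition, $z\in D^*\Psi(x|y)(w)$ means $(z,-w)\in N_{\gph\Psi}(x,y)$. In particular,
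\begin{equation}\label{Hchar}
z\in\mathcal H_y(w)\iff (z,0)-\nabla\gamma(\bar x,y)^\top w\in N_{\gph S}(\bar x,y).
\end{equation}
Thus $0\in\mathcal H_y(0)$, and $\mathcal H_y(aw)=a\mathcal H_y(w)$ for $a>0$. A regular normal to $\gph S^k$, extended by a zero component, is a regular normal to $\gph S^{k+1}$. Hence $\mathcal N_k\subseteq\mathcal N_{k+1}$.

The symbol $\partial$ denotes the limiting subdifferential. Let $\psi:\R^n\to\R$ be convex. We use two classical facts.

The first is Minty's theorem \cite[Theorem 12.12]{RW}. Given $(x,q)\in\gph\partial\psi$, $\mu>0$ and $h\in\R^n$, there is a unique point $(x+\Delta x,q+\Delta q)\in\gph\partial\psi$ with $\Delta x+\mu\Delta q=h$. We call this the \emph{resolvent step} with data $(\mu,h)$. Monotonicity of $\partial\psi$ gives
\begin{equation}\label{minty}
|\Delta x|^2\le\langle h,\Delta x\rangle,\qquad \mu|\Delta q|^2\le\langle h,\Delta q\rangle,\qquad |\Delta x|\le|h|,\qquad\mu|\Delta q|\le|h|.
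\end{equation}

The second is the Alexandrov--Mignot theorem \cite[Theorems 13.2 and 13.51]{RW}. At almost every $x$, the function $\psi$ is differentiable and there is a symmetric positive semidefinite matrix $H(x)$ with
\begin{equation}\label{alex}
\sup_{q\in\partial\psi(x')}\big|q-\nabla\psi(x)-H(x)(x'-x)\big|=o(|x'-x|).
\end{equation}

The next lemma lengthens a chord, keeping its direction, until one endpoint needs few points.

\begin{lem}\label{chord}
Let $B$ and $B'$ be subsets of an $r$-dimensional affine subspace of $\R^n$. Suppose that $\tau_0d\in\co B'-\co B$, where $\tau_0>0$ and $|d|=1$. Then there are $\tau\ge\tau_0$, $q\in\co B$ and $q'\in\co B'$ with $q'-q=\tau d$, such that $q$ or $q'$ is a convex combination of at most $\lceil r/2\rceil$ points of the corresponding set.
\end{lem}
\begin{proof}
We may assume that $B$ and $B'$ are finite. Consider the pairs of convex weights on $B$ and $B'$ whose barycenters $q,q'$ satisfy $q'-q\in\R d$. They form a nonempty polytope, described by nonnegativity and $2+(r-1)$ linear equations. The maximum of $\langle d,q'-q\rangle$ over this polytope is at least $\tau_0$. It is attained at a vertex, which has at most $r+1$ nonzero entries. One of the two weight vectors then has at most $\lfloor(r+1)/2\rfloor=\lceil r/2\rceil$ nonzero entries.
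\end{proof}

\section{On the subdifferential and the qualification condition}\label{sec3}
We begin with the first order formulas of Danskin \cite{Danskin} and of Gauvin and Dubeau \cite{GD}, in the form needed below.

\begin{prop}\label{first}
Under \emph{(A)}, there are a $C^1$ map $\gamma$ as described in the introduction, an open ball $X$ around $\bar x$, a number $\rho\ge0$, and a Lipschitz convex function $\psi:\R^n\to\R$ with the following properties. Over $\cl X$, the mapping $S$ has nonempty values and compact graph, and
\[
\psi(x)=\tfrac\rho2|x|^2-\varphi(x),\qquad \partial\psi(x)=\rho x-\bar\partial\varphi(x),\qquad
\bar\partial\varphi(x)=\co\{\gamma(x,y)\mid y\in S(x)\}.
\]
\end{prop}
\begin{proof}
If $g$ does not depend on $x$, then $-\varphi$ is lower-$C^2$, and the statements follow from \cite[Theorems 10.31 and 10.33]{RW}. Here $\psi$ is extended from a ball to $\R^n$ as a Lipschitz convex function.

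Now assume the LICQ, and let $\bar y\in S(\bar x)$. By the inverse function theorem, there are $C^2$ coordinates $y=\chi(x,\zeta)$ near $(\bar x,\bar y)$ in which the constraints active at $(\bar x,\bar y)$ are components of $\zeta$. Hence there is a compact set $Z$ such that, for $x$ near $\bar x$, the set $\chi(x,Z)$ lies in $K(x)$ and contains all points of $K(x)$ in a fixed neighborhood of $\bar y$. In particular, $\varphi$ is upper semicontinuous at $\bar x$.

Finitely many of these neighborhoods cover $S(\bar x)$. As $K$ is closed and locally bounded, they also cover $S(x)$ for $x$ near $\bar x$. So $\varphi$ is locally the minimum of the $C^2$ functions $f(x,\chi(x,\zeta))$ over the disjoint union of the sets $Z$, and the first case applies. At a solution, the $x$-gradient of such a function equals $\nabla_xL$, by the Karush--Kuhn--Tucker conditions and the choice of coordinates. These gradients are $C^1$ functions of $(x,y)$, and a partition of unity joins them into $\gamma$.
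\end{proof}

We put $\beta(x,y):=\rho x-\gamma(x,y)$ and $\bar q:=\rho\bar x-\ux$. Then $\partial\psi(x)=\co\{\beta(x,y)\mid y\in S(x)\}$ on $\cl X$, and a linear change of variables gives
\begin{equation}\label{shift}
z\in\partial^2\varphi(\bar x|\ux)(w)\iff(z-\rho w,w)\in N_{\gph\partial\psi}(\bar x,\bar q).
\end{equation}
Let $P(x):=\spn\big(\bar\partial\varphi(x)-\bar\partial\varphi(x)\big)$.

\begin{lem}\label{normals}
Assume \emph{(A)}, and let $x\in X$ and $k\ge1$.
\begin{itemize}
\item[(i)] If $\by\in S^k(x)$, $a$ is a vector of convex weights, and $v\in\bar\partial\varphi(x)$, then
\[
\big(\textstyle\sum_sa_s\gamma(x,y^s)-v,\,0\big)\in\widehat N_{\gph S^k}(x,\by).
\]
\item[(ii)] If $\dim P(x)\le2k$ and $d\in P(x)$, then $(d,0)$ or $(-d,0)$ belongs to $\widehat N_{\gph S^k}(x,\by)$ for some $\by\in S^k(x)$.
\end{itemize}
\end{lem}
\begin{proof}
For $(x',\by')\in\gph S^k$ near $(x,\by)$, monotonicity of $\partial\psi$ yields
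\[
\big\langle\textstyle\sum_sa_s\gamma(x',y'^s)-v,\,x'-x\big\rangle\le\rho|x'-x|^2 .
\]
Since $\gamma$ is continuous, (i) follows. For (ii), let $|d|=1$. A small positive multiple of $d$ is a difference of two points of $\bar\partial\varphi(x)$. Apply Lemma \ref{chord} with $B=B'=\{\gamma(x,y)\mid y\in S(x)\}$, and then use (i).
\end{proof}

\begin{prop}\label{fails}
Assume \emph{(A)}. If $\varphi$ is not differentiable at $\bar x$, then, for every $\ux\in\bar\partial\varphi(\bar x)$, condition \eqref{QC} fails at some $(a,\by)\in\Gamma$.
\end{prop}
\begin{proof}
The set $\bar\partial\varphi(\bar x)$ is not a singleton. By Carath\'eodory's theorem, there is $(a,\by)\in\Gamma$. If all the vectors $\gamma(\bar x,y^s)$ coincide, we move all weight to $y^1$ and replace $y^2$ by a solution with a different value of $\gamma$. So we may assume that $d:=\gamma(\bar x,y^1)-\gamma(\bar x,y^2)\neq0$. By Lemma \ref{normals}(i), we have $d\in D^*S(\bar x|y^1)(0)$ and $-d\in D^*S(\bar x|y^2)(0)$. This violates \eqref{QC}.
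\end{proof}

\section{Generalized Hessian estimates without a qualification condition}\label{sec4}

\subsection{Arbitrary optimal solution map}
In this subsection, the solutions may be degenerate and need not be isolated. We first show that \eqref{Zest} always bounds the curvature $\langle z,w\rangle$ from above. The proof combines the passage through Moreau envelopes that is customary for quadratic bundles (see \cite{KMPV}) with mollification.

\begin{thm}\label{thmhalf}
Under \emph{(A)}, inclusion \eqref{half} holds for all $\ux\in\bar\partial\varphi(\bar x)$ and $w\in\R^n$.
\end{thm}
\begin{proof}
Let $z\in\partial^2\varphi(\bar x|\ux)(w)$, and put $\zeta:=z-\rho w$ and $\omega:=-w$. By \eqref{shift}, there are regular normals $(\zeta_i,-\omega_i)\to(\zeta,-\omega)$ to $\gph\partial\psi$ at points $(x_i,q_i)\to(\bar x,\bar q)$. Let $\psi_\delta$ be the convolution of $\psi$ with a smooth probability density supported in the ball of radius $\delta$.

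\emph{Step 1: smooth approximation.} Fix $i$, and put $\mu:=1/i$, $e:=\omega_i+\mu\zeta_i$ and $\xi:=x_i+\mu q_i$. Let $T:=\mu^{-1}\big(I-(I+\mu\partial\psi)^{-1}\big)$, and define $T_\delta$ in the same way from $\psi_\delta$. Then $T_\delta$ is smooth, and $T_\delta\to T$ uniformly as $\delta\downarrow0$.

The resolvent step from $(x_i,q_i)$ with data $(\mu,-te)$ has $\Delta q=T(\xi-te)-T(\xi)$ and $\Delta x=-te-\mu\Delta q$. The inequality defining a regular normal becomes
\[
\langle e,T(\xi)-T(\xi-te)\rangle\le t\langle e,\zeta_i\rangle+o(t)\qquad(t\downarrow0).
\]
Choose $t>0$ small, and then $\delta>0$ small. By the mean value theorem, some $\xi'\in[\xi-te,\xi]$ satisfies $\langle e,\nabla T_\delta(\xi')e\rangle<\langle e,\zeta_i\rangle+\mu$. Put
\[
x':=\xi'-\mu T_\delta(\xi'),\qquad G:=\nabla^2\psi_\delta(x'),\qquad h:=(I+\mu G)^{-1}e.
\]
Then $\nabla\psi_\delta(x')=T_\delta(\xi')$ and $\nabla T_\delta(\xi')e=Gh=(e-h)/\mu$. Therefore
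\[
\langle h,Gh\rangle+|e-h|^2/\mu<\langle\omega_i,\zeta_i\rangle+\mu|\zeta_i|^2+\mu.
\]
We can arrange that $\delta<1/i$ and that $(x',\nabla\psi_\delta(x'))$ is within $1/i$ of $(x_i,q_i)$. Letting $i$ vary, we obtain $\delta_i\to0$, $x_i'\to\bar x$ and $h_i\to\omega$ such that
\[
\nabla\psi_{\delta_i}(x_i')\to\bar q,\qquad\limsup_i\,\langle h_i,\nabla^2\psi_{\delta_i}(x'_i)h_i\rangle\le\langle\zeta,\omega\rangle.
\]

\emph{Step 2: selection of $n+1$ points.} The vector $\nabla\psi_{\delta_i}(x_i')$ is the mean of $\nabla\psi$ with respect to the mollifier centered at $x_i'$. Apply Fatou's lemma to the nonnegative quotients $\langle h_i,\nabla\psi(x+th_i)-\nabla\psi(x)\rangle/t$. It shows that the mean of $\langle h_i,H(x)h_i\rangle$ is at most $\langle h_i,\nabla^2\psi_{\delta_i}(x_i')h_i\rangle$.

The mean of the vector $\big(\nabla\psi(x),\langle h_i,H(x)h_i\rangle\big)$ is a finite convex combination of its values at points where \eqref{alex} holds, within $\delta_i$ of $x_i'$. Minimize the last coordinate over the weights that preserve the first $n$ coordinates. A vertex solution gives weights $a^i_s$ and points $x^{s,i}\to\bar x$, $s=1,\dots,n+1$, with
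\begin{equation}\label{select}
\sum_sa^i_s\nabla\psi(x^{s,i})\to\bar q,\qquad
\limsup_i\sum_sa^i_s\langle h_i,H(x^{s,i})h_i\rangle\le\langle\zeta,\omega\rangle .
\end{equation}
Choose $y^{s,i}\in S(x^{s,i})$, so that $\beta(x^{s,i},y^{s,i})=\nabla\psi(x^{s,i})$. Along a subsequence, $a^i\to a$ and $y^{s,i}\to y^s$, and then $(a,\by)\in\Gamma$.

\emph{Step 3: passage to the limit.} Fix $s$ with $a_s>0$, and write $H_i:=H(x^{s,i})$. Along a further subsequence, each eigenvalue of $H_i$ converges in $[0,\infty]$. Let $\tilde h_i$ be the orthogonal projection of $h_i$ onto the span of the eigenvectors whose eigenvalues stay bounded. The numbers $\langle h_i,H_ih_i\rangle$ are bounded by \eqref{select}, so $\tilde h_i\to\omega$. We may also assume that $H_i\tilde h_i\to\zeta^s$. Then
\begin{equation}\label{lsc}
\langle\zeta^s,\omega\rangle=\lim_i\,\langle\tilde h_i,H_i\tilde h_i\rangle\le\liminf_i\,\langle h_i,H_ih_i\rangle.
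\end{equation}
Since $\beta(x,y)\in\partial\psi(x)$ on $\gph S$, expansion \eqref{alex} shows that
\[
(H_i\tilde h_i,0)-\nabla\beta(x^{s,i},y^{s,i})^\top\tilde h_i\in\widehat N_{\gph S}(x^{s,i},y^{s,i}).
\]
In the limit, \eqref{Hchar} gives $\zeta^s+\rho w\in\mathcal H_{y^s}(w)$. Hence $z':=\sum_{a_s>0}a_s(\zeta^s+\rho w)$ belongs to $E(w)$. By \eqref{select} and \eqref{lsc}, we have $\langle z-z',\omega\rangle\ge0$, that is, $\langle z-z',w\rangle\le0$.
\end{proof}

We now turn to the singular part.

\begin{thm}\label{thmsing}
Under \emph{(A)}, inclusion \eqref{sing} holds for all $\ux\in\bar\partial\varphi(\bar x)$.
\end{thm}
\begin{proof}
Put $k:=\lceil n/2\rceil$, and let $z\in\partial^2\varphi(\bar x|\ux)(0)$ with $|z|=1$. By \eqref{shift}, there are regular normals $(z_i,w_i)\to(z,0)$ to $\gph\partial\psi$ at points $(x_i,q_i)\to(\bar x,\bar q)$.

\emph{Step 1: almost vertical secants.} Take the resolvent step from $(x_i,q_i)$ with data $(1,t_iz)$. Choose $t_i\in(0,1/i)$ so small that $\langle z_i,\Delta x_i\rangle+\langle w_i,\Delta q_i\rangle\le t_i/i$. By \eqref{minty},
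\[
|\Delta x_i|^2\le t_i\langle z,\Delta x_i\rangle\le t_i^2\big(|z-z_i|+|w_i|+1/i\big).
\]
Thus $\Delta x_i=o(t_i)$ and $\Delta q_i=t_i(z+o(1))$. Put $x_i':=x_i+\Delta x_i$ and $d_i:=\Delta q_i/|\Delta q_i|$, so that $d_i\to z$.

\emph{Step 2: reduction to $k$ solutions.} Apply Lemma \ref{chord}, with $r=n$, to the chord $\Delta q_i$ and the sets $\beta(x_i,S(x_i))$ and $\beta(x_i',S(x'_i))$. The base points $x_i,x_i'$ stay fixed, and the chord does not become shorter. Pass to a subsequence. If necessary, exchange $x_i$ with $x_i'$ and replace $z,d_i$ by $-z,-d_i$. We obtain $\by_i\in S^k(x_i)$, convex weights $a^i$, and $q_i'\in\partial\psi(x_i')$ such that
\[
q_i'-b_i(x_i,\by_i)=\tau_id_i,\qquad \varepsilon_i:=\frac{|x_i-x_i'|}{\tau_i}\to0,\qquad\text{where }\ b_i(x,\by):=\sum_{s=1}^ka^i_s\beta(x,y^s).
\]
The positive numbers $\tau_i$ are bounded, because $\psi$ is Lipschitz.

\emph{Step 3: construction of a normal.} Let $\Omega$ be the compact part of $\gph S^k$ that lies over $\cl X$. By monotonicity of $\partial\psi$, the function
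\[
F_i(x,\by):=\langle x-x_i',\,b_i(x,\by)-q_i'\rangle
\]
is nonnegative on $\Omega$. Also, $F_i(x_i,\by_i)\le\varepsilon_i\tau_i^2$. Let $(\hat x_i,\hat\by_i)$ minimize
\[
\Phi_i(x,\by):=F_i(x,\by)+|(x,\by)-(x_i,\by_i)|^2
\]
over $\Omega$. This point is within $\sqrt{\varepsilon_i}\,\tau_i$ of $(x_i,\by_i)$. So $\hat x_i\to\bar x$, and for large $i$ the vector $-\nabla\Phi_i(\hat x_i,\hat\by_i)$ is a regular normal to $\gph S^k$. The Jacobians $\nabla b_i$ are uniformly bounded on bounded sets, and $|\hat x_i-x_i'|=o(\tau_i)$. Therefore
\[
\nabla\Phi_i(\hat x_i,\hat\by_i)=\big(b_i(\hat x_i,\hat\by_i)-q_i',\,0\big)+o(\tau_i)=-\tau_i(d_i,0)+o(\tau_i).
\]
Divide by $\tau_i$ and pass to a subsequence with $\hat\by_i\to\by\in S^k(\bar x)$. This yields $z\in D^*S^k(\bar x|\by)(0)$, where $z$ may have changed sign in Step 2.
\end{proof}

\subsection{Optimal solution map with Lipschitz branches}
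Let $P^\infty$ be the set of all limits of vectors $d_i\in P(x_i)$ with $x_i\to\bar x$, where $x_i=\bar x$ is allowed.

\begin{thm}\label{thmfull}
Assume \emph{(A)} and \emph{(L)}. Then, for all $\ux\in\bar\partial\varphi(\bar x)$ and $w\in\R^n$,
\begin{equation}\label{Pinf}
\partial^2\varphi(\bar x|\ux)(w)\subseteq E(w)+P^\infty,
\end{equation}
and \eqref{full} holds. If, in addition, $f$ and $g$ are polynomial and $n\ge2$, then \eqref{spanest} holds with $k=\lfloor n/2\rfloor$.
\end{thm}
\begin{proof}
By (L), the compact set $S(\bar x)$ is finite. After shrinking $X$, the part of $\gph S$ over $\cl X$ is the disjoint union of the graphs of finitely many Lipschitz maps $s_l:D_l\to\R^m$, where each $D_l$ is compact and contains $\bar x$. Put $\gamma_l:=\gamma(\cdot,s_l(\cdot))$ and $I(x):=\{l\mid x\in D_l\}$. Let $\kappa$ be a common Lipschitz constant of the maps $\gamma_l$.

In Steps 1--3, we consider a regular normal $(z,-w)$ to $\gph\bar\partial\varphi$ at a point $(x_0,v_0)$ with $x_0\in X$. Write $P:=P(x_0)$. Let $\mathcal A$ be the polytope of convex weights $a$ on $I(x_0)$ with $\sum_la_l\gamma_l(x_0)=v_0$.

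\emph{Step 1: moving in directions orthogonal to $P$.} Let $h\in P^\perp$ be small and nonzero. Take the resolvent step from $(x_0,q_0)$, where $q_0:=\rho x_0-v_0$, with data $(|h|,h)$. Put $x:=x_0+\Delta x$. Then $|x-x_0|\le|h|$ and $I(x)\subseteq I(x_0)$. The point $q_0+\Delta q$ is within $(\rho+\kappa)|h|$ of the polytope
\[
Q_h:=\co\{\rho x_0-\gamma_l(x_0)\mid l\in I(x)\}\subseteq q_0+P.
\]
By \eqref{minty}, $|h|\,|\Delta q|^2\le\langle h,\Delta q\rangle\le(\rho+\kappa)|h|^2$. Hence $\Delta q\to0$ and $x=x_0+h+o(|h|)$ as $h\to0$.

It follows that the distance from $q_0$ to $Q_h$ tends to zero. Only finitely many polytopes $Q_h$ occur, so $q_0\in Q_h$ for small $h$. In other words, some $a\in\mathcal A$ is supported on $I(x)$. Then $v:=\sum_la_l\gamma_l(x)$ belongs to $\bar\partial\varphi(x)$, and $|v-v_0|\le\kappa|h|$. The inequality defining a regular normal gives
\begin{equation}\label{step1}
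\langle z,h\rangle\le\sum_la_l\langle w,\gamma_l(x)-\gamma_l(x_0)\rangle+o(|h|).
\end{equation}

\emph{Step 2: Lipschitz extension.} Put $M:=\kappa|w|+1$. For $l\in I(x_0)$, consider the McShane extension
\[
\theta_l(x):=\min_{x'\in D_l}\big\{\langle w,\gamma_l(x')\rangle+M|x-x'|\big\}.
\]
It is $M$-Lipschitz on $\R^n$ and equals $\langle w,\gamma_l\rangle$ on $D_l$. We claim that every $\xi\in\partial\theta_l(x_0)$ satisfies
\begin{equation}\label{ext}
|\xi|\le M,\qquad(\xi,0)-\nabla\gamma(x_0,s_l(x_0))^\top w\in N_{\gph S}(x_0,s_l(x_0)).
\end{equation}
The bound is clear. Let $\xi'$ be a regular subgradient of $\theta_l$ at a point $x$ near $x_0$, and let $x'$ attain the minimum defining $\theta_l(x)$. Comparing $x'$ with $x_0$ gives $|x'-x_0|\le2M|x-x_0|$. For $x''\in D_l$,
\[
\langle w,\gamma_l(x'')-\gamma_l(x')\rangle\ge\theta_l(x+x''-x')-\theta_l(x)\ge\langle\xi',x''-x'\rangle-o(|x''-x'|).
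\]
Near $(x',s_l(x'))$, the graphs of $S$ and $s_l$ coincide. So $(\xi',0)-\nabla\gamma(x',s_l(x'))^\top w$ is a regular normal to $\gph S$ at this point. Letting $(x,\xi')\to(x_0,\xi)$ proves \eqref{ext}.

\emph{Step 3: decomposition of $z$.} Define $\Theta(x):=\max_{a\in\mathcal A}\sum_la_l\big(\theta_l(x)-\theta_l(x_0)\big)$. This function is Lipschitz and vanishes at $x_0$. By \eqref{step1},
\[
\langle z,h\rangle\le\Theta(x_0+h)+o(|h|)\qquad\text{for }h\in P^\perp.
\]
The sum rule gives $z\in\partial\Theta(x_0)+P$. We then apply the chain rule, with the support function of $\mathcal A$ as the outer function, and the sum rule again \cite[Corollary 10.9 and Theorem 10.49]{RW}. This yields
\begin{equation}\label{decomp}
z=\sum_la_l\xi_l+\pi,\qquad a\in\mathcal A,\quad\xi_l\in\partial\theta_l(x_0),\quad\pi\in P.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $P^\perp$. Apply Carath\'eodory's theorem to the vectors $(\gamma_l(x_0)-v_0)+\Pi\xi_l\in P\oplus P^\perp=\R^n$. It shows that, after changing $a$ and $\pi$, we may assume that $a$ has at most $n+1$ nonzero entries.

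\emph{Step 4: passage to the limit.} An element of $\partial^2\varphi(\bar x|\ux)(w)$ arises as a limit of such regular normals, with $(x_0,v_0)\to(\bar x,\ux)$. By \eqref{ext}, the vectors $\xi_l$ in \eqref{decomp} stay bounded, and hence so does $\pi$. Passing to a subsequence and using \eqref{Hchar}, we obtain \eqref{Pinf}. Lemma \ref{normals}(ii) gives $P^\infty\subseteq\pm\mathcal N_{\lceil n/2\rceil}$, which proves \eqref{full}.

Finally, let $f$ and $g$ be polynomial. By monotonicity, the interiors of the sets $\partial\psi(x)$ are pairwise disjoint. So the semialgebraic set $\{x\in X\mid\dim P(x)=n\}$ is countable, and therefore finite. Thus $\dim P(x)\le n-1\le2\lfloor n/2\rfloor$ for all $x\neq\bar x$ near $\bar x$. Lemma \ref{normals}(ii) now gives $P^\infty\subseteq P(\bar x)\cup(\pm\mathcal N_{\lfloor n/2\rfloor})$, and Lemma \ref{normals}(i) gives $P(\bar x)\subseteq V_1$. Hence $P^\infty\subseteq V_{\lfloor n/2\rfloor}$.
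\end{proof}

\section{Sharpness of the estimates}\label{sec5}
Fix $k\ge1$ and $n\ge2k+1$. Write $x=(\xi,\eta,t)\in\R^k\times\R^k\times\R^{n-2k}$, and put $W:=\R^{2k}\times\{0\}$. Let $b_1,\dots,b_k$ be the standard basis of $\R^k$, and let $b_0:=-b_1-\dots-b_k$. Define two groups of vectors by
\[
c_l:=(b_l,0,0),\qquad c_{k+1+l}:=(0,b_l,0),\qquad l=0,\dots,k.
\]
Their convex hull $Q$ has dimension $2k$ and contains $0$ in its relative interior. It is $k$-neighborly: any $k$ of its vertices span a face.

Let $\sigma:\R^{n-2k}\to\R$ be a $C^\infty$ function that vanishes at $0$ together with its first and second derivatives. Put
\[
\phi_l(x):=\langle c_l,x\rangle\quad(0\le l\le k),\qquad\phi_l(x):=\langle c_l,x\rangle+\sigma(t)\quad(k<l\le2k+1).
\]
Choose univariate polynomials $p_l$ with $p_l(j)=\delta_{lj}$ and $p_l'(j)=0$ for $l,j\in\{0,\dots,2k+1\}$. We consider problem \eqref{value} with $m=1$ and
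\begin{equation}\label{example}
f_\sigma(x,y):=\prod_{l=0}^{2k+1}(y-l)^2+\sum_{l=0}^{2k+1}p_l(y)\phi_l(x),\qquad g(y):=(-1-y,\ y-2k-2).
\end{equation}
Denote its value function and solution map by $\varphi_\sigma$ and $S_\sigma$. For $k=1$, the construction gives $\varphi_\sigma(x)=\min\{-|\xi|,\,\sigma(t)-|\eta|\}$ near $0$. The underlying pyramid with four facets is familiar from Robinson's example \cite{Rob82} of a solution map that is not Lipschitz.

\begin{thm}\label{lower}
Problem \eqref{example} satisfies \emph{(A)} and \emph{(L)} at $\bar x=0$, and $\ux=0$ belongs to $\bar\partial\varphi_\sigma(0)$. Moreover, the following hold.
\begin{itemize}
\item[(i)] $S_\sigma(0)=\{0,\dots,2k+1\}$ consists of interior minimizers with positive second derivative. The graph of $\Lambda$ near these points, and the coderivatives $D^*S_\sigma^j(0|\by)$ for $j\le k$, do not depend on $\sigma$. Also, $E(w)=V_k=W$ for all $w$.
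\item[(ii)] For $\sigma=0$, we have $\partial^2\varphi_0(0|0)(w)=W$ for all $w\in W^\perp$.
\item[(iii)] For $\sigma(t)=e^{-1/|t|^2}\sin(1/|t|)$, with $\sigma(0)=0$, the functions $f_\sigma$ and $f_0$ have the same Taylor series at every point of $\{0\}\times\R$, and
\[
\partial^2\varphi_\sigma(0|0)(w)=\{z\in\R^n\mid\langle z,w\rangle\le0\}\qquad\text{for all }w\in W^\perp.
\]
In particular, the singular part is $\R^n$.
\item[(iv)] Let $n\ge2k+2$ and $\sigma(t)=-t_1t_2^{\ell}$ with $\ell\ge2$. Then the data are polynomial, $f_\sigma$ and $f_0$ agree up to order $\ell$ on $\{0\}\times\R$, and $\partial^2\varphi_\sigma(0|0)(0)\not\subseteq W$.
\end{itemize}
\end{thm}
\begin{proof}
The minimizers of $f_\sigma(0,\cdot)$ are the points $l=0,\dots,2k+1$, and the second derivative is positive at each of them. For every $x$, we have $\partial_yf_\sigma(x,l)=0$ and $f_\sigma(x,l)=\phi_l(x)$. Hence, for $x$ near $0$,
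\[
\varphi_\sigma(x)=\min_l\phi_l(x),\qquad S_\sigma(x)=\{l\mid\phi_l(x)=\varphi_\sigma(x)\},\qquad\gamma(x,l)=\nabla\phi_l(x).
\]
So (A) and (L) hold, and $\bar\partial\varphi_\sigma(0)=Q$ contains $0$. Near $(0,l)$, the set $\Lambda(x,y)$ is $\{0\}$ if $y=l$ and is empty otherwise.

(i) Let $\by\in S^j_\sigma(0)$ with $j\le k$. Let $J$ be the set of its entries, and fix $l_0\in J$. Near $(0,\by)$, the graph of $S_\sigma^j$ is $D_J\times\{\by\}$, where
\[
D_J:=\{x\mid\phi_l(x)=\phi_{l_0}(x)\ \ (l\in J),\quad\phi_{l_0}(x)\le\phi_l(x)\ \ (l\notin J)\}.
\]
The set $J$ omits at least one index of each group. So the vectors $c_l$, $l\in J$, are linearly independent. Within each group, the numbers $\langle c_l,d\rangle$ can be prescribed arbitrarily, subject to having sum zero. Hence there is $d$ with $\langle c_l,d\rangle=-1$ for $l\in J$ and $\langle c_l,d\rangle\ge0$ for $l\notin J$.

Since $\nabla\phi_l(0)=c_l$, the system defining $D_J$, without its trivial equation for $l=l_0$, satisfies the Mangasarian--Fromovitz constraint qualification at $0$. By \cite[Theorem 6.14]{RW}, for every $\by^*$,
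\[
D^*S^j_\sigma(0|\by)(\by^*)=N_{D_J}(0)=\spn\{c_l-c_{l_0}\mid l\in J\}+\cone\{c_{l_0}-c_l\mid l\notin J\}.
\]
This cone does not depend on $\sigma$, and it spans $W$. Thus $V_k=W$.

As $\nabla^2\phi_l(0)=0$, we also get $\mathcal H_l(w)=\cone\{c_l-c_{l'}\mid 0\le l'\le 2k+1\}$ for all $w$. These cones add up to $W$. Since $n+1\ge2k+2$, some element of $\Gamma$ lists all the solutions. Hence $E(w)=W$.

(ii) For $x\in W^\perp$, we have $\bar\partial\varphi_0(x)=Q$. For all other $x$ near $0$, the set $\bar\partial\varphi_0(x)$ is a proper face of $Q$. So $\gph\bar\partial\varphi_0$ coincides with $W^\perp\times W$ near $(0,0)$, and its normal cone there is $W\times W^\perp$.

(iii), (iv) The statements about derivatives follow from $f_\sigma-f_0=\sigma(t)\sum_{l>k}p_l(y)$. The rest follows from one claim.

\emph{Claim.} Let $|\nu|=1$. Suppose that there are $t^i\to0$ and $\varepsilon_i>0$ with $\sigma(t^i)=0$ and $\nabla\sigma(t^i)=-\varepsilon_i\nu$. Let $z=(z_\xi,z_\eta,\alpha\nu)$ with $\alpha>0$. Let $w=(0,0,w_t)$ with $w_t=0$ or $\langle w_t,\nu\rangle<0$. Then $z\in\partial^2\varphi_\sigma(0|0)(w)$.

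To prove it, note that $\varepsilon_i\to0$, and put $x^i:=(0,0,t^i)$. All the functions $\phi_l$ vanish at $x^i$, so $0\in\bar\partial\varphi_\sigma(x^i)$. Fix a large $i$, and let $(x,v)\to(x^i,0)$ within $\gph\bar\partial\varphi_\sigma$. Write $v=\sum_la_l\nabla\phi_l(x)$, with convex weights supported on $S_\sigma(x)$.

The $t$-component of $v$ is $a'\nabla\sigma(t)$, where $a':=\sum_{l>k}a_l$. Since $\nabla\sigma(t^i)\neq0$, we have $a'\to0$. The $\xi$-component $\sum_{l\le k}a_lb_l$ also tends to zero, so $a_l\to1/(k+1)$ for $l\le k$. Eventually, therefore, all indices of the first group belong to $S_\sigma(x)$. This forces $\xi=0$ and $\varphi_\sigma(x)=0$. Consequently,
\[
\sigma(t)\ge-\min_{0\le l\le k}\langle b_l,\eta\rangle\ge c|\eta|
\]
for a constant $c>0$ that depends only on $k$. Since $\sigma(t)=-\varepsilon_i\langle\nu,t-t^i\rangle+o(|t-t^i|)$, we obtain
\[
\langle z,x-x^i\rangle\le\big(|z_\eta|-\alpha c/\varepsilon_i\big)|\eta|+o(|t-t^i|).
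\]
Moreover, $\langle w,v\rangle=a'\langle w_t,\nabla\sigma(t)\rangle\ge0$ for $t$ near $t^i$. Thus $(z,-w)$ is a regular normal to $\gph\bar\partial\varphi_\sigma$ at $(x^i,0)$ as soon as $\varepsilon_i|z_\eta|\le\alpha c$. Letting $i\to\infty$ proves the claim.

In case (iii), the claim applies to every unit vector $\nu$, with $t^i=\nu/(2\pi i)$. For $0\ne w\in W^\perp$, it covers all $z$ with $\langle z,w\rangle<0$. For $w=0$, it covers all $z\notin W$. Coderivative values are closed, so the inclusion $\supseteq$ follows. The opposite inclusion follows from Theorem \ref{thmhalf}, because $E(w)=W$ is orthogonal to $w$.

In case (iv), apply the claim with $\nu=(1,0,\dots,0)$, $t^i=(0,1/i,0,\dots,0)$ and $w=0$.
\end{proof}

Parts (i)--(iii) limit every estimate of this kind, whatever its form. Suppose that a rule gives a valid upper estimate of $\partial^2\varphi$ for all smooth problems satisfying (A) and (L). Suppose also that it uses only the Taylor series of the data along $\{\bar x\}\times S(\bar x)$, together with $D^*\Lambda$ and $D^*S,\dots,D^*S^k$ at these points, where $k<n/2$. Then the rule cannot distinguish the problems in (ii) and (iii). Even for the piecewise linear function $\varphi_0$, it must return all of $\R^n$ at $w=0$, and at least the half-space from \eqref{half} at every other $w\in W^\perp$.

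Combining Theorems \ref{thmfull} and \ref{lower} with the inclusions $V_k\subseteq V_{k+1}$ gives the thresholds stated in the introduction.

\begin{cor}\label{threshold}
Let $n,k\ge1$, and consider problems with $n$ parameters that satisfy \emph{(A)} and \emph{(L)}.
\begin{itemize}
\item[(i)] Estimate \eqref{spanest} holds for all such problems with $C^2$ data, and all $\ux$ and $w$, if and only if $k\ge\lceil n/2\rceil$. The same is true for $C^\infty$ data.
\item[(ii)] It holds for all such problems with polynomial data, and all $\ux$ and $w$, if and only if $k\ge\lfloor n/2\rfloor$.
\end{itemize}
In both cases, the estimate fails below the threshold already at $w=0$. In particular, $\lceil n/2\rceil$ cannot be lowered in \eqref{sing} or \eqref{full}.
\end{cor}

\section{Final discussion and open questions}\label{sec6}
For one or two parameters, the coderivative of $S$ alone controls the singular part of $\partial^2\varphi$, up to sign. Under (L), it then gives an estimate for every $w$. From three parameters on, condition \eqref{QC} cannot be dropped from \eqref{Zest}, even if one adds the span of all the sets $D^*S(\bar x|y)(0)$. For polynomial data, the same happens from four parameters on. By Proposition \ref{fails}, keeping the condition excludes all kinks. A numerical scheme such as the Newton method proposed in \cite[Section 6]{Z} should therefore not assume that $E(w)$ contains the generalized Hessian at a kink.

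Two questions remain open. We do not know whether \eqref{full}, or \eqref{spanest} with $k=\lceil n/2\rceil$, holds for $w\neq0$ without (L). In that generality we have proved only \eqref{half} and \eqref{sing}. Also, our upper bounds use the convexity of $\frac\rho2|\cdot|^2-\varphi$. This can fail for perturbed constraints under the Mangasarian--Fromovitz condition alone. It would be interesting to know whether Cartesian powers of the primal-dual solution map have a similar threshold in that setting.

\end{document}
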